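# A Short Proof of Finite Termination for an Infeasible Active Set Method for Strictly Convex Quadratic Problems with Bound Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hungerländer and Rendl safeguarded the semismooth Newton method by a combinatorial line search. Their main theorem says that the resulting method, MSN, minimizes every strictly convex quadratic function under bound constraints in finitely many iterations. We give a short proof of this theorem. It uses convexity in place of matrix computations, and a direct count in place of a classification of the iterates: a Newton update never arrives at the same active set twice, and a dual update never leaves the same active set twice. The starting set is arbitrary and no nondegeneracy is assumed. The argument covers upper bounds $x\le b$ as well as boxes $a\le x\le b$ with $a<b$.

**Key words.** primal-dual active set methods, semismooth Newton method, finite termination, quadratic programming, box constraints

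## 1 Introduction

Let $Q$ be a symmetric positive definite matrix of order $n$ and let $b,q\in\mathbb R^n$. This note concerns the problem

$$\min_x\; J(x)=\tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad x\le b. \tag{1}$$

The primal-dual active set method of Bergounioux et al. [1] guesses the active bounds, solves the resulting equations, and corrects all sign violations at once. Hintermüller et al. [4] identified it as a semismooth Newton method, hence the name SN-method. It is often very fast, but it may cycle, see Curtis et al. [2].

Known remedies include single pivots as a fallback (Júdice and Pires [7], see also Schmelzer and Stoll [10]), an auxiliary index set [2], recursion (Hungerländer and Rendl [5]) and randomization (Gu and Gao [3]). The modified SN-method (MSN) of Hungerländer and Rendl [6] accepts an SN Update only if it improves the objective value of the projected iterate. Otherwise it makes a Primal or a Dual Update with a line search. Theorem 11 of [6] states that MSN ends with an optimal solution after finitely many iterations.

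The only proof known to us is the original one. It controls the Dual Update by block elimination and a Schur complement. It then colours the iterates green or red, bounds the length of red sequences, and argues that the objective decreases strictly along the green iterates. The box-constrained case requires a second, larger Schur complement computation.

Our purpose is to prove the same theorem with less. The elimination is replaced by one application of the gradient inequality. The colouring and the comparison of green iterates are dropped: we count SN Updates by the set at which they arrive and Dual Updates by the set from which they depart. Strict descent is then needed only for a single Dual Update, and the matrix $Q$ never appears in the argument.

The ingredients are classical. That releasing one bound with a negative multiplier gives a feasible descent direction is found in Lawson and Hanson [8, Lemma 23.17] and Nocedal and Wright [9, Theorem 16.5]. Both books also obtain termination of feasible active set methods from the finite number of subproblems. The observations that successful SN Updates cannot repeat a set and that Primal Updates enlarge the active set are from [6]. Our contribution is to combine these ideas into a shorter proof for MSN. We use no result of these works without proving it.

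Section 2 states the method. Section 3 proves two properties of its safeguard, and Section 4 deduces the theorem. Box constraints are treated in the appendix.

**Notation:** We put $\mathcal N=\{1,\dots,n\}$ and write $x_{\mathcal S}$ for the subvector of $x$ indexed by $\mathcal S\subseteq\mathcal N$. The projection onto the feasible set is $P(x)=\min(x,b)$, taken componentwise. A superscript $+$ refers to the next iterate.

## 2 The modified SN-method for (1)

Since $J$ is convex, $x$ solves (1) if the vector $\alpha=-\nabla J(x)$ satisfies the KKT conditions

$$x\le b,\qquad \alpha\ge0,\qquad \alpha_i(b_i-x_i)=0\quad\text{for all } i. \tag{2}$$

For $\mathcal S\subseteq\mathcal N$ let $x^{\mathcal S}$, called $KKT(\mathcal S)$ in [6], be the solution of

$$\min\{J(z): z_{\mathcal S}=b_{\mathcal S}\}. \tag{3}$$

A point $z$ with $z_{\mathcal S}=b_{\mathcal S}$ solves (3) exactly if $\nabla J(z)$ vanishes outside $\mathcal S$.

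An iterate of MSN is a pair $(\mathcal A,x)$ with $x_{\mathcal A}=b_{\mathcal A}$. We always write $\alpha=-\nabla J(x)$ and $u=P(x)$, and we call $J(u)$ the **value** of the iterate. Table 1 restates the method of [6, Table 2]. Ties may be broken arbitrarily.

> **Start** with any $\mathcal A\subseteq\mathcal N$ and $x=x^{\mathcal A}$. While (2) fails, set
> $$\mathcal B=\{i\notin\mathcal A:x_i\ge b_i\}\cup\{i\in\mathcal A:\alpha_i\ge0\}$$
> and compute the next iterate as follows.
>
> **SN Update.** If $J(P(x^{\mathcal B}))<J(u)$, take $(\mathcal A^+,x^+)=(\mathcal B,x^{\mathcal B})$.
>
> **Safeguard Update.** Otherwise define $\mathcal A^+$ by one of two rules.
>
> - *Dual Update:* if $x_i<b_i$ for all $i\notin\mathcal A$, then $\mathcal A^+=\mathcal A\setminus\{j\}$, where $j\in\mathcal A$ minimizes $\alpha_j$.
> - *Primal Update:* if not, then $\mathcal A^+=\mathcal A\cup\{i\notin\mathcal A:x_i\ge b_i\}$.
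>
> Let $y=x^{\mathcal A^+}$. If $y\le b$, take $x^+=y$. Otherwise put
> $$z(\lambda)=\lambda u+(1-\lambda)y,\qquad \lambda_i=\frac{y_i-b_i}{y_i-u_i}\quad\text{for each $i$ with } y_i>b_i,$$
> and take as $x^+$ one of the *breakpoints* $z(\lambda_i)$ for which $J(P(z(\lambda_i)))$ is smallest.

*Table 1: The modified SN-method (MSN).*

Since $u\le b$, we have $0<\lambda_i\le1$, and the $i$-th coordinate of $z(\lambda_i)$ equals $b_i$. Under both safeguard rules $x_i\ge b_i$ holds on $\mathcal A^+$, so

$$u_{\mathcal A^+}=b_{\mathcal A^+}=y_{\mathcal A^+}. \tag{4}$$

In particular the new iterate again satisfies $x^+_{\mathcal A^+}=b_{\mathcal A^+}$.

## 3 Two basic properties of the Safeguard Update

We first determine where a Dual Update can start. This also shows that the index $j$ exists.

**Lemma 1.** *At the start of a Dual Update we have $u=x=x^{\mathcal A}$, and $\alpha_j<0$ for some $j\in\mathcal A$.*

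*Proof.* Every iterate $x$ is either $x^{\mathcal A}$ or a breakpoint. A breakpoint has $x_i=b_i$ for some $i$ at which $x^{\mathcal A}$ exceeds its bound, hence for some $i\notin\mathcal A$. The condition for a Dual Update excludes this, so $x=x^{\mathcal A}$. It also gives $x\le b$, so $u=x$. As $\alpha$ vanishes outside $\mathcal A$, condition (2) can fail only through a negative $\alpha_j$ with $j\in\mathcal A$. ☐

The second property contains all the analysis that we need.

**Lemma 2.** *A Safeguard Update does not increase the value, and a Dual Update decreases it strictly.*

*Proof.* Let $\mu$ be the largest $\lambda_i$. If $y\le b$, put $\mu=0$, so that $z(\mu)=y$. A coordinate of $z(\lambda)$ with $y_i>b_i$ is feasible for $\lambda\in[\lambda_i,1]$, and every other coordinate is feasible for all $\lambda\in[0,1]$. Thus $z(\mu)$ is a candidate for $x^+$ that equals its own projection. By convexity,

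$$J(u^+)\le J(z(\mu))\le\mu J(u)+(1-\mu)J(y). \tag{5}$$

By (4) and the minimality of $y$ we have $J(y)\le J(u)$. This proves the first claim.

In a Dual Update, Lemma 1 gives $u=x=x^{\mathcal A}$ and $\alpha_j<0$. Since $j\notin\mathcal A^+$ and $\alpha_j\ne0$, the point $x$ does not solve (3) for $\mathcal A^+$, so $J(y)<J(x)$. Moreover $\nabla J(x)$ vanishes outside $\mathcal A$, and $y-x$ vanishes on $\mathcal A\setminus\{j\}$. The gradient inequality therefore reads

$$0>J(y)-J(x)\ge\nabla J(x)^\top(y-x)=-\alpha_j\,(y_j-b_j), \tag{6}$$

whence $y_j<b_j$. So every $i$ with $y_i>b_i$ lies outside $\mathcal A$, where $u_i<b_i$ and thus $\lambda_i<1$. Hence $\mu<1$, and (5) together with $J(y)<J(u)$ yields $J(u^+)<J(u)$. ☐

## 4 Convergence analysis

By Lemma 2 and the acceptance test of the SN Update, the value never increases. So it can drop *to* a given number at most once, and it can drop *from* a given number at most once. We apply this to the numbers

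$$p(\mathcal S)=J(P(x^{\mathcal S})),\qquad \mathcal S\subseteq\mathcal N.$$

- In an SN Update the value drops to $p(\mathcal B)$. Hence there are at most $2^n$ SN Updates.
- In a Dual Update the value drops from $p(\mathcal A)$, with $\mathcal A\neq\emptyset$, by Lemmas 1 and 2. Hence there are fewer than $2^n$ Dual Updates.
- A Primal Update enlarges $\mathcal A$. Hence at most $n$ Primal Updates occur in succession.

There are thus fewer than $2^{n+1}$ SN and Dual Updates, and they separate at most $2^{n+1}$ blocks of at most $n$ Primal Updates each. The method must stop, and it stops only when (2) holds. This establishes Theorem 11 of [6], with an explicit bound.

**Theorem 3.** *Let $Q\succ0$ and $b,q\in\mathbb R^n$. From every starting set, MSN terminates with the optimal solution of (1) after fewer than $(n+1)2^{n+1}$ iterations.*

We add three remarks, none of which is needed for the proof.

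**Remark 1.** The count allows a Primal Update to leave the value unchanged. This avoids a small gap in the original argument. Lemma 10 of [6] asserts strict descent for every update from a green iterate, that is, one with $x=x^{\mathcal A}$, but its proof omits the Primal Update. Take $n=1$, $J(x)=\frac12x^2-x$, $b=0$ and $\mathcal A=\emptyset$. Then $x=1$ and $u=0$, the SN Update is rejected, and the Primal Update gives $u^+=0=u$.

**Remark 2.** The proof uses neither the formula for $\mathcal B$ nor the quadratic form of $J$. It therefore holds for any rule that proposes $\mathcal B$. It also holds for any differentiable convex $J$ for which every problem (3) has a solution, provided one solution $x^{\mathcal S}$ is fixed for each $\mathcal S$. Least squares problems of arbitrary rank are an example.

**Remark 3.** The flow chart in [6] sets $\alpha$ to zero outside $\mathcal A$ after a line search, so that $\nabla J(x)+\alpha=0$ becomes part of the KKT test. The proof applies to this version too. The updates read only $\alpha_{\mathcal A}$, and Lemma 1 uses the test only at $x=x^{\mathcal A}$, where the two versions agree.

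## 5 Conclusion

Finite termination of MSN follows from the convexity inequalities (5) and (6) and from counting the three kinds of update separately. Like Theorem 11 of [6], our result concerns MSN itself. We make no claim about the accelerated variants MSNa and MSNb of [6, Section 5], whose additional updates are not covered by our count.

## References

[1] M. Bergounioux, K. Ito, and K. Kunisch. Primal-dual strategy for constrained optimal control problems. *SIAM Journal on Control and Optimization*, 37:1176–1194, 1999.

[2] F. E. Curtis, Z. Han, and D. P. Robinson. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Computational Optimization and Applications*, 60(2):311–341, 2015.

[3] R. Gu and B. Gao. A random active set method for strictly convex quadratic problem with simple bounds. arXiv:2111.13941, 2021.

[4] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semi-smooth Newton method. *SIAM Journal on Optimization*, 13(3):865–888, 2003.

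[5] P. Hungerländer and F. Rendl. A feasible active set method for strictly convex problems with simple bounds. *SIAM Journal on Optimization*, 25(3):1633–1659, 2015.

[6] P. Hungerländer and F. Rendl. An infeasible active set method with combinatorial line search for convex quadratic problems with bound constraints. Optimization Online, 2016/09/5644, version of March 10, 2017.

[7] J. J. Júdice and F. M. Pires. A block principal pivoting algorithm for large-scale strictly monotone linear complementarity problems. *Computers and Operations Research*, 21(5):587–596, 1994.

[8] C. L. Lawson and R. J. Hanson. *Solving Least Squares Problems*. Prentice-Hall, 1974.

[9] J. Nocedal and S. Wright. *Numerical Optimization*. Springer, New York, second edition, 2006.

[10] T. Schmelzer and M. Stoll. Non-negative conjugate gradients. arXiv:2607.22121, 2026.

## A Appendix

### A.1 The method for box constraints

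Consider the constraints $a\le x\le b$ with $a_i<b_i$ for all $i$. A variable with $a_i=b_i$ is a constant and is removed beforehand. The projection is now $P(x)=\max(\min(x,b),a)$, and again $u=P(x)$.

An iterate consists of disjoint sets $\mathcal A,\mathcal E$ and a point $x$ with $x_{\mathcal A}=b_{\mathcal A}$ and $x_{\mathcal E}=a_{\mathcal E}$. Let $x^{\mathcal A,\mathcal E}$ minimize $J$ subject to these equations. Put $\mathcal I=\mathcal N\setminus(\mathcal A\cup\mathcal E)$ and $g=\nabla J(x)$, and define multipliers $m_i=-g_i$ on $\mathcal A$ and $m_i=g_i$ on $\mathcal E$.

The method of [6, Appendix A] starts from any $x^{\mathcal A,\mathcal E}$. It stops when the KKT conditions $a\le x\le b$, $g_{\mathcal I}=0$, $m\ge0$ hold. Its updates are as follows.

- The SN Update proposes
$$\mathcal B=\{i\in\mathcal I:x_i\ge b_i\}\cup\{i\in\mathcal A:m_i\ge0\},\qquad \mathcal F=\{i\in\mathcal I:x_i\le a_i\}\cup\{i\in\mathcal E:m_i\ge0\}.$$
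It moves to $(\mathcal B,\mathcal F,x^{\mathcal B,\mathcal F})$ if this strictly lowers the value.
- Otherwise, if $a_i<x_i<b_i$ for all $i\in\mathcal I$, the Dual Update removes from $\mathcal A$ or $\mathcal E$ an index $j$ with smallest $m_j$.
- In the remaining case, the Primal Update moves each $i\in\mathcal I$ with $x_i\ge b_i$ to $\mathcal A$ and each $i\in\mathcal I$ with $x_i\le a_i$ to $\mathcal E$.

In the last two cases $x^+$ is obtained from $y=x^{\mathcal A^+,\mathcal E^+}$ as in Table 1. If $y$ is feasible, then $x^+=y$. Otherwise each $y_i$ that violates a bound $c_i\in\{a_i,b_i\}$ gives a breakpoint with $\lambda_i=(y_i-c_i)/(y_i-u_i)\in(0,1]$.

### A.2 Convergence analysis

A breakpoint has a coordinate in $\mathcal I$ at one of its bounds. As in Lemma 1, a Dual Update therefore starts with $u=x=x^{\mathcal A,\mathcal E}$ and $m_j<0$.

In every Safeguard Update, $u$ and $y$ agree on $\mathcal A^+\cup\mathcal E^+$ and $z(\mu)$ is feasible. So (5) and $J(y)\le J(u)$ hold as before.

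In a Dual Update $g_j\neq0$ gives $J(y)<J(x)$, and (6) becomes $0>g_j(y_j-x_j)$. Hence $y_j<b_j=u_j$ if $j\in\mathcal A$, and $y_j>a_j=u_j$ if $j\in\mathcal E$. Thus $y_j$ can violate only the bound opposite to $u_j$. Any other violated coordinate belongs to $\mathcal I$, where $u_i$ lies strictly between its bounds. In all cases $c_i\ne u_i$, so $\mu<1$ and the value drops strictly.

The count of Section 4 now applies to the $3^n$ pairs $(\mathcal A,\mathcal E)$, since each Primal Update enlarges $\mathcal A\cup\mathcal E$. We obtain Theorem 24 of [6].

**Theorem 4.** *Let $Q\succ0$ and $a<b$. From every pair of disjoint starting sets, MSN for box constraints terminates with the minimizer of $J$ on $\{x: a\le x\le b\}$ after fewer than $2(n+1)3^n$ iterations.*
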